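# Truthful Shape Covering: A Dichotomy in the Plane and Tight Max-Cost Bounds on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In the truthful interval covering problem of Deligkas, Filos-Ratsikas and Voudouris, the median is a 2-approximation of the social cost. We determine how far this guarantee extends to the plane, where the $n$ agents and the cover are translates of one known convex shape, and each agent pays her uncovered area. For shapes with smooth, positively curved boundary we prove a dichotomy. If the parallel chords of the shape are nested in some coordinate system, the best deterministic truthful approximation ratio is $2-O(1/n)$. Otherwise, every unanimous deterministic truthful mechanism is a dictatorship, and the best ratio is exactly $n-1$. The second case is open and dense among such shapes, and includes explicit, arbitrarily small perturbations of a disc. We also settle the randomized max cost for unit intervals on the line: the best ratio is $3/2$ under truthfulness in expectation and $2$ under universal truthfulness.

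## 1 Introduction

We study the *Truthful Shape Covering* problem. There is a publicly known convex shape $K$, and each of $n$ agents is interested in a translate of $K$ whose position only she knows. A mechanism collects the positions and places one more translate of $K$, the *cover*. The cost of an agent is the measure of the part of her translate that is left uncovered. We want to minimize the sum of the costs (the *social cost*) or the largest one (the *max cost*), without giving any agent a reason to lie.

When $K$ is an interval, this is the problem of Deligkas, Filos-Ratsikas and Voudouris [2024]. They showed that the median is an optimal deterministic truthful mechanism for the social cost, with ratio $2-2/n$. They proposed covering with geometric shapes as an open direction, motivated by the placement of an antenna.

One might expect the median to survive in the plane. At small distances the uncovered area is approximately a norm, and every planar norm admits a truthful coordinate-wise median. We show that this expectation is correct for discs, triangles and quadrilaterals, but wrong for a generic smooth shape.

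### 1.1 Our Contribution

An *oval* is a planar convex body whose boundary is $C^\infty$ and has positive curvature. A planar convex body is *nested* if, in some linear coordinate system, the projections of its horizontal chords on the horizontal axis are totally ordered by inclusion.

- For every nested shape, a coordinate-wise median is truthful and 2-approximates the social cost. No deterministic truthful mechanism has ratio below $(n-1)/\lceil n/2\rceil$ (Section 3).

- Our main result is that, for every oval that is not nested, each unanimous deterministic truthful mechanism is a dictatorship. The best deterministic ratio for the social cost is then **exactly $n-1$**, although a random dictator achieves $2-2/n$. We do not assume anonymity, continuity or translation invariance. Non-nested ovals are open and dense among all ovals (Section 4).

- For the max cost with unit intervals on the line, Deligkas et al. proved a lower bound of 2 for lotteries over order statistics, and suggested that randomization might not help. We extend their bound to all universally truthful mechanisms. Under truthfulness in expectation, however, the best ratio is **exactly $3/2$** (Section 5).

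### 1.2 Related Work and Discussion

The closest follow-up on interval covering is by Voudouris [2026]. He found the optimal lottery over order statistics for the social cost, and a lower bound of $9/8$ for universally truthful mechanisms with four agents. We know of no earlier bounds for planar shapes.

For Euclidean distances, truthful location rules were studied by Kim and Roush [1984], Peters, van der Stel and Storcken [1993], and Jia [2026]. For general norms, Gershkov, Moldovanu and Shi [2020] showed that a coordinate-wise median is truthful exactly when its basis satisfies a Birkhoff–James orthogonality condition. In the plane, such a basis always exists by Auerbach's lemma. Our impossibility therefore has no counterpart for planar norms. It comes from the way the indifference curves change shape as they grow.

Dictatorship is known when agents may report the shape of their indifference curves [Border and Jordan, 1983; Zhou, 1991]. Here an agent reports only a point, and she is indifferent among all outcomes outside a bounded region.

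We use the option-set method [Barberà and Peleg, 1990] and a standard reduction to two agents (see Aswal, Chatterji and Sen [2003]). We also use Matheron's formula for the gradient of the overlap area, as stated by Averkov and Bianchi [2009]. Lemma 4.8 borrows the "push-up" idea from the theory of causal curves in Lorentzian geometry.

Our max-cost mechanism modifies the left-right-middle lottery of Procaccia and Tennenholtz [2013], and we adapt their lower bound of $3/2$. For general concave distance costs, Fotakis and Tzamos [2016] gave a randomized 2-approximation of the max cost.

## 2 The Setting

There are $n\ge2$ agents. Until Section 5, $K\subset\mathbb R^2$ is a convex body of area 1. Agent $i$ holds $K+x_i$, and her cost for the cover $K+z$ is $c(x_i-z)$, where
$$c(v)=1-\operatorname{area}(K\cap(K+v)).$$
Since $c(x-z)$ is half the area of $(K+x)\triangle(K+z)$, it is a metric. The function $c$ is even and Lipschitz, and $c<1$ exactly on $\Omega=\operatorname{int}(K-K)$.

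We write $\mathrm{SC}(z)=\sum_i c(x_i-z)$ and $\mathrm{MC}(z)=\max_i c(x_i-z)$. A deterministic mechanism maps the reported positions to an outcome $z$. It is *truthful* if no agent can lower her cost by misreporting. A randomized mechanism is *truthful in expectation* if this holds for expected costs. It is *universally truthful* if it is a distribution over deterministic truthful mechanisms.

The *approximation ratio* is the least $\rho$ such that the (expected) objective is always at most $\rho$ times the optimum. A mechanism with finite ratio is *unanimous*: it outputs $x$ when everybody reports $x$. A *dictatorship* always outputs the report of one fixed agent.

**Definition 2.1.** $K$ is *nested* if, in some linear coordinates, the intervals $I(s)=\{\xi:(\xi,s)\in K\}$ are totally ordered by inclusion.

Equivalently, whenever $(\xi,s)$ and $(\xi',s')$ belong to $K$, so does $(\xi,s')$ or $(\xi',s)$. This is the "no switching" condition familiar from tomography. It is symmetric in the two coordinates, so the vertical chords are nested too.

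Every convex body with an axis of symmetry is nested. So is every triangle and convex quadrilateral. Indeed, map three consecutive vertices spanning the largest area to $(1,0),(0,0),(0,1)$. The polygon then lies in $[0,1]^2$, and all its horizontal chords start at $0$.

We record two standard facts.

**Lemma 2.2.** *In a mechanism that is truthful (in expectation), agents with the same true position cannot lower their (expected) cost by a joint misreport.*

*Proof.* Restore their true reports one at a time. No step increases their common cost. ∎

**Theorem 2.3.** *For the social cost, a dictatorship has ratio exactly $n-1$, and a uniformly random dictatorship has ratio at most $2-2/n$.*

*Proof.* Both upper bounds follow by summing $c(x_i-x_j)\le c(x_i-o)+c(x_j-o)$ over $i\ne j$, where $o$ is optimal. The first is attained when all agents except the dictator share a position different from hers. ∎

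## 3 Social Cost: Nested Shapes

The **Median** mechanism outputs the $\lceil n/2\rceil$-th smallest report in each coordinate of Definition 2.1.

**Theorem 3.1.** *If $K$ is nested, Median is truthful and has ratio at most $2$ for the social cost.*

*Proof.* The overlap at displacement $(\xi,\eta)$ is proportional to
$$\int |I(s)\cap(I(s-\eta)+\xi)|\,ds.$$
One of $I(s)$ and $I(s-\eta)$ contains the other, so the integrand does not increase as $\xi$ moves away from $0$. By symmetry, $c$ does not decrease when either coordinate moves away from $0$. A misreport can only move each coordinate of the median away from the agent, which proves truthfulness.

Translate and reverse the axes so that the median is $0$ and an optimum is $o=(\alpha,\beta)$ with $\alpha,\beta\ge0$. For $j=1,2$, choose a set $S_j$ of exactly $\lceil n/2\rceil$ agents whose $j$-th coordinate is nonpositive. Monotonicity and the triangle inequality give the following bounds.

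| Agent $i$ belongs to | $c(x_i)-c(x_i-o)$ is at most | $c(x_i-o)$ is at least |
|---|---|---|
| $S_1\cap S_2$ | $0$ | $c(o)$ |
| $S_1\setminus S_2$ | $c(0,\beta)$ | $c(\alpha,0)$ |
| $S_2\setminus S_1$ | $c(\alpha,0)$ | $c(0,\beta)$ |
| neither set | $c(o)$ | $0$ |

For example, the second row uses $c(x_i)\le c(x_i-(\alpha,0))\le c(x_i-o)+c(0,\beta)$. The two middle groups have equal size, and the last group is no larger than the first. Summing gives $\mathrm{SC}(0)-\mathrm{SC}(o)\le\mathrm{SC}(o)$. ∎

Our lower bound starts from the same two-group instance as that of Deligkas et al.

**Theorem 3.2.** *For every $K$, each deterministic truthful mechanism has ratio at least $(n-1)/\lceil n/2\rceil$ for the social cost.*

*Proof.* Place groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ at two very distant points. The outcome $z$ is farther than $\operatorname{diam}K+1$ from one of them, which we take as the origin. Keep that group there, so that the optimum is always at most $\lceil n/2\rceil$. Let $G$ be the other group, $\ell(q)=q\cdot z/|z|$, and $h=\sup_\Omega\ell$.

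For $S\subseteq G$ and fixed reports outside $S$, let $O$ be the set of outcomes that $S$ can induce.

*Claim.* If $\sigma=\sup_O\ell$ is finite and $0<\varepsilon<1$, then $S$ can be placed so that the outcome $q$ has $\ell(q)>\sigma-\varepsilon$ and each member of $S$ pays at least $1-\varepsilon$.

To see this, take a small $\eta>0$. Choose $q_0\in O$ with $\ell(q_0)>\sigma-\eta$ and $v\in\Omega$ with $\ell(v)>h-\eta$, and place $S$ at $x=q_0+v$. Lemma 2.2 gives $x-q\in\Omega$, so $\ell(q)>\sigma-2\eta$. Since $\ell(q)\le\sigma$, we also have $\ell(x-q)>h-2\eta$. The overlap therefore lies in a strip of width $2\eta$, which proves the claim.

If $\sigma$ is finite for $S=G$, then $\sigma>h+1$, and the claim gives social cost at least $n(1-\varepsilon)$.

Otherwise, choose a minimal $S\subseteq G$ for which $\sigma=\infty$ under some reports of $G\setminus S$. Take $q_0\in O$ with $\ell(q_0)>\ell(x_j)+h+1$ for all $j\notin S$. When $S$ is placed at $q_0$, the outcome is $q_0$ by Lemma 2.2. If $|S|=1$, the social cost is $n-1$. If not, fix one $i\in S$ at $q_0$ and apply the claim to $S\setminus\{i\}$, whose supremum is finite and at least $\ell(q_0)$. Everybody except $i$ then pays at least $1-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

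## 4 Social Cost: Non-Nested Ovals

**Theorem 4.1.** *If $K$ is an oval that is not nested, every unanimous deterministic truthful mechanism is a dictatorship. Consequently, the best deterministic truthful ratio for the social cost is $n-1$.*

The main work concerns two agents. We consider the relation "agent 1 can obtain $z$ when agent 2 reports $y$". Locally, this relation is transitive and is described by convex cones. If all the cones are trivial, there is a dictator. Otherwise, we follow the boundary of a cone and find a ray along which $\nabla c$ has constant direction. This forces $K$ to be nested.

Throughout this section, $K$ is an oval. The constants $C$ and those in $O(\cdot)$ depend only on $K$. A statement about *close* points holds whenever their distances are at most some $\delta=\delta(K)>0$. Each proof applies earlier such statements only at distances $O(\delta)$, so we can choose each threshold small relative to the earlier ones.

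### 4.1 The geometry of the cost

Let $J$ be the counterclockwise quarter turn. For $v\in\Omega\setminus\{0\}$, exactly two chords of $K$ are translates of $[0,v]$. They are opposite sides of an inscribed parallelogram. Let $D(v)$ be its other side, oriented so that $D(v)\cdot Jv>0$. Matheron's formula [Averkov and Bianchi, 2009, Theorem 3.1] states that
$$\nabla c(v)=-JD(v).\tag{1}$$
The curves $\partial K$ and $\partial K+v$ cross transversally, so $c$ is smooth on $\Omega\setminus\{0\}$. Put $\nu(v)=\nabla c(v)/|\nabla c(v)|$, and note that $\nu(v)\cdot v>0$. For an agent at $y$, the direction of steepest improvement from outcome $z$ is $\nu(y-z)$.

**Lemma 4.2.** *There is an odd, orientation-preserving diffeomorphism $\nu_0$ of the unit circle, with $u\cdot\nu_0(u)>0$ and inverse $e$, such that the following hold near the origin.*

*(a) For unit $u$ and small $t>0$, we have $\nu(tu)=\nu_0(u)+O(t^2)$. The map $u\mapsto\nu(tu)$ is also an odd, orientation-preserving diffeomorphism.*

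*(b) For unit $\mu$, let $\gamma_\mu(t)$ be the unique vector of length $t$ with $\nu(\gamma_\mu(t))=\mu$. It is smooth in $(\mu,t)$, and $\gamma_\mu(t)=te(\mu)+O(t^3)$.*

*(c) Both $c(v)/|v|$ and $|\nabla c(v)|$ lie between positive constants. The function $F=c^2/2$ is strongly convex and has Lipschitz gradient.*

*Proof.* Take $u$ as the horizontal direction. Near its top point, $\partial K$ is the graph of a function $\varphi$ with $\varphi''<0$. The midpoint abscissa $\xi$ of the upper chord of length $t$ solves
$$\int_{-1/2}^{1/2}\varphi'(\xi+st)\,ds=0.$$
This equation is smooth and even in $t$, with nonzero derivative in $\xi$. By the implicit function theorem, the midpoint is smooth in $(u,t)$ across $t=0$, and even in $t$. The same holds for the lower chord.

At $t=0$, the difference of the two midpoints is the point of $\partial(K-K)$ with outer normal $Ju$. Define the norm $\|v\|=\max_{p\in K-K}p\cdot Jv$. By (1),
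$$\nabla c(tu)=\nabla\|u\|+t^2G(u,t)$$
for a smooth function $G$. Let $\nu_0(u)$ be the direction of $\nabla\|u\|$. Since $K-K$ is an oval, $\nu_0$ has the stated properties. Parts (a) and (b) follow by the inverse function theorem.

The expansion also gives $c(v)=\|v\|+O(|v|^3)$ and $\nabla^2c(v)=\nabla^2\|v\|+O(|v|)$. Hence $\nabla^2F(v)=\nabla^2(\|v\|^2/2)+O(|v|^2)$. The leading term is positive definite and homogeneous of degree zero, which proves (c). ∎

We will use two consequences repeatedly. If $v'$ is small and $c(v)\le c(v')$, then $|v|=O(|v'|)$. Moreover,
$$e(\nu(v))=v/|v|+O(|v|^2).\tag{2}$$

We need a second direction field, $e^*(\mu)=-J\nu_0(J\mu)$. Both $\mu\cdot e(\mu)$ and $\mu\cdot e^*(\mu)$ are positive. An odd, orientation-preserving diffeomorphism of the circle preserves the sign of the determinant of two unit vectors, and changes its size by a bounded factor. Since $u\cdot\mu=\det(u,J\mu)$ and $\nu_0(u)\cdot e^*(\mu)=\det(\nu_0(u),\nu_0(J\mu))$,
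$$\nu_0(u)\cdot e^*(\mu)\text{ has the sign of }u\cdot\mu,\qquad |\nu_0(u)\cdot e^*(\mu)|\le C|u\cdot\mu|.\tag{3}$$

**Lemma 4.3.** *An oval is nested if and only if, for some unit vector $a$, the direction $\nu(ta)$ is the same for all $t>0$ with $ta\in\Omega$.*

*Proof.* By (1), the condition says that all the sides $D(ta)$ are parallel to one vector $b$. In the basis $(a,b)$, this means that any two horizontal chords of the same positive length $t$ have the same projection $I_t$. Nested shapes have this property.

Conversely, a longer chord lies between the two chords of length $t$, so by convexity its projection contains $I_t$. The one-point chords at the top and bottom are handled by letting $t\to0$. ∎

### 4.2 Two agents

Fix a unanimous truthful mechanism $f(x,y)$ for two agents. Their option sets are
$$A(y)=\{f(x,y):x\in\mathbb R^2\},\qquad B(x)=\{f(x,y):y\in\mathbb R^2\}.$$
The outcome $f(x,y)$ minimizes $c(x-\cdot)$ on $A(y)$ and $c(y-\cdot)$ on $B(x)$. In particular, $f(z,y)=z$ for every $z$ in the closure of $A(y)$, so the option sets are closed. Unanimity gives $y\in A(y)$ and $x\in B(x)$. We write
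$$z\preceq y\quad\text{for}\quad z\in A(y),\text{ equivalently }f(z,y)=z.$$
Every statement below also holds with the agents exchanged.

Let $y-z\in\Omega\setminus\{0\}$ and $E\in\{e,e^*\}$. The *$E$-path from $z$ to $y$* is the unit-speed solution of
$$w'(t)=E(\nu(y-w(t))),\qquad w(0)=z.$$
Along it, $c(y-w(t))$ decreases at a rate bounded away from zero. So the path stays in $y+\Omega$ and reaches $y$ at a finite time $T$. If $z$ is close to $y$, then $T=O(|y-z|)$.

Call a unit vector $\eta$ an *exterior normal* of a closed set $S$ at $w\in S$ if, for some $r>0$, the open disc of radius $r$ around $w+r\eta$ misses $S$. We use Bony's invariance theorem (see Redheffer [1972]). It states that if $X$ is a locally Lipschitz vector field on an open set $U$, and $X(w)\cdot\eta\le0$ for all exterior normals $\eta$ at all $w\in S\cap U$, then forward trajectories in $U$ that start in $S$ remain in $S$.

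**Lemma 4.4.** *If $z\preceq y$ and $y-z\in\Omega\setminus\{0\}$, then both paths from $z$ to $y$ lie in $A(y)$.*

*Proof.* Let $\eta$ be an exterior normal of $A(y)$ at $w$, with radius $r$, where $y-w\in\Omega\setminus\{0\}$. Put $\mu=\nu(y-w)$. It suffices to show that $\eta\cdot e^*(\mu)\le0$ and $\eta\cdot e(\mu)\le0$.

Let $x=w+\gamma_\eta(t)$ and $p=f(x,y)$. Then $F(x-p)\le F(x-w)$. Since $p$ lies outside the disc, $\eta\cdot(p-w)\le|p-w|^2/(2r)$. The vector $\nabla F(x-w)$ is a positive multiple of $\eta$ of length $O(t)$. Strong convexity gives, for a constant $\lambda>0$,
$$\lambda|p-w|^2\le\nabla F(x-w)\cdot(p-w)\le (Ct/r)\,|p-w|^2.$$
Thus $f(x,y)=w$ for all small $t$.

Agent 2 could obtain $x$ by reporting $x$, so $c(y-w)\le c(y-w-\gamma_\eta(t))$. Letting $t\to0$ yields
$$\mu\cdot e(\eta)\le0.\tag{4}$$
By (3) with $u=e(\eta)$, we get $\eta\cdot e^*(\mu)\le0$.

Now fix one such $x$. The set $B(x)$ misses $\{q:c(y-q)<c(y-w)\}$, which has smooth boundary at $w$ with inner normal $\mu$. So $\mu$ is an exterior normal of $B(x)$ at $w$, and $\nu(x-w)=\eta$. Inequality (4) with the agents exchanged gives $\eta\cdot e(\mu)\le0$. ∎

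A *tangent direction* at $z$ is a limit of vectors $(p-z)/|p-z|$ as $p\to z$ within $B(z)\setminus\{z\}$. Define the closed convex cone
$$N(z)=\{\mu\in\mathbb R^2:\mu\cdot\tau\le0\text{ for every tangent direction }\tau\text{ at }z\}.$$

**Lemma 4.5.**

*(a) If $z\preceq y$ and $y-z\in\Omega\setminus\{0\}$, then $\nu(y-z)\in N(z)$.*

*(b) If $y\ne z$ is close to $z$ and $\nu(y-z)\in N(z)$, then $z\preceq y$.*

*(c) If $z\preceq y$ and $y,y'$ are close to $z$, then some $z'\preceq y'$ satisfies $|z'-z|\le C|y-y'|$.*

*(d) If $p\in B(z)$ is close to $z$ and $\mu\in N(z)$ is a unit vector, then $\mu\cdot(p-z)\le C|p-z|^3$.*

*Proof.* Part (a) is the first-order condition for $z$ to minimize $c(y-\cdot)$ on $B(z)$.

For (d), the $e$-path from $p\neq z$ to $z$ lies in $B(z)$ by Lemma 4.4. Write it as $z+r(t)u(t)$ with $|u|=1$. By (2), $r'=-1+O(r^2)$ and $|u'|=O(r)$. Hence $u(t)$ converges to a tangent direction $\tau$ with $|\tau-u(0)|=O(|p-z|^2)$. Now use $\mu\cdot\tau\le0$.

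Under the hypothesis of either (b) or (c), we have $\nabla F(y-z)\in N(z)$. Let $y'$ be close to $z$ and put $p=f(z,y')\in B(z)$. Then $F(y'-p)\le F(y'-z)$, so $p$ is close to $z$. By Lemma 4.2(c) and part (d),
$$\lambda|p-z|^2\le\nabla F(y'-z)\cdot(p-z)\le C|p-z|^3+C|y-y'|\,|p-z|.$$
Absorbing the cubic term gives $|p-z|=O(|y-y'|)$. This proves (c), and taking $y'=y$ proves (b). ∎

**Lemma 4.6.** *If $z\preceq w\preceq y$ and $z$ is close to $w$, then $z\preceq y$. Here $y$ may be arbitrarily far away.*

*Proof.* Assume $z\ne w$. Let $z(t)$, $0\le t\le T$, be the $e^*$-path from $z$ to $w$, and put
$$d(t)=\min_{q\in A(y)}c(z(t)-q).$$
This function is Lipschitz and at most $c(z(t)-w)$. So it is small, and $d(T)=0$.

Consider an interior time $t$ at which $d$ is differentiable. If $d(t)=0$, then $d'(t)=0$. Otherwise, put $p=f(z(t),y)$ and write $z(t)-p=ru$ with $|u|=1$, so that $r=O(d(t))$. The function $s\mapsto c(z(s)-p)$ touches $d$ from above at $t$. Therefore
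$$d'(t)=\nabla c(ru)\cdot e^*(\mu),\qquad\text{where }\mu=\nu(w-z(t)).$$

Since $z(t)\preceq w$, we have $\mu\in N(z(t))$. Since $p\in B(z(t))$, Lemma 4.5(d) gives $u\cdot\mu\ge-Cr^2$. By (3) and Lemma 4.2(a), $d'(t)\ge-O(r^2)$.

Thus $d'\ge-Cd$ almost everywhere, and $\exp(Ct)\,d(t)$ is nondecreasing. It vanishes at $T$, so $d(0)=0$. ∎

**Lemma 4.7.** *Let $z\preceq y$ with $y-z\in\Omega\setminus\{0\}$, and let $w$ be the $e$-path from $z$ to $y$. Then $w(s)\preceq w(t)$ for all close times $0\le s\le t\le T$.*

*Proof.* Fix $s$, and let $\phi(t)$ be the Euclidean distance from $w(s)$ to $A(w(t))$. Since $\phi(t)\le t-s$, a nearest point $q\in A(w(t))$ is close to $w(t)$. By Lemma 4.5(c), $\phi$ is Lipschitz.

For $t<T$ and small $h>0$, let $\mu=\nu(y-w(t))$ and $\tilde w=w(t)+\gamma_\mu(h)$. Lemmas 4.4 and 4.5(a,b) give $w(t)\preceq\tilde w$, so $q\preceq\tilde w$ by Lemma 4.6. Since $|\tilde w-w(t+h)|=o(h)$, Lemma 4.5(c) yields $\phi(t+h)\le\phi(t)+o(h)$. Hence $\phi$ is nonincreasing, and $\phi(s)=0$. ∎

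The next lemma turns these properties of $f$ into a property of $K$. It relies on the error in (2) being quadratic.

**Lemma 4.8.** *There is $\delta=\delta(K)>0$ with the following property. If $\mu$ is a unit vector on the boundary of $N(z)$ and $a=e(\mu)$, then $\nu(ta)=\mu$ and $\mu\in N(z+ta)$ for all $0<t<\delta$.*

*Proof.* Put $\Gamma(s)=z+\gamma_\mu(s)$ and $y=\Gamma(r)$, where $0<r<\delta$. Choose unit vectors $\mu_k\notin N(z)$ tending to $\mu$, and let $y_k=z+\gamma_{\mu_k}(r)$. Then $y_k\to y$. By Lemma 4.5, $z\preceq y$ but $z\not\preceq y_k$.

Let $w$ be the $e$-path from $z$ to $y$, and let $0<t\le T$. Lemma 4.7 gives $z\preceq w(t)$, so $\nu(w(t)-z)\in N(z)$. Suppose this vector were interior to $N(z)$. Then $z\preceq q$ for all $q$ near $w(t)$. Since $w(t)\preceq y$, Lemma 4.5(c) supplies points $q_k\preceq y_k$ tending to $w(t)$. For large $k$ we would have $z\preceq q_k\preceq y_k$, and hence $z\preceq y_k$, a contradiction.

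So $\nu(w(t)-z)$ lies on the boundary of $N(z)$, which contains at most two unit vectors. By continuity it always equals its final value $\mu$. The path therefore lies on $\Gamma$, and it visits every $\Gamma(s)$ with $0<s<r$.

It follows that $\Gamma'(s)$ is parallel to $e(\nu(\Gamma(r)-\Gamma(s)))$ whenever $0<s<r<\delta$. By (2),
$$\det(\Gamma'(s),\Gamma(r)-\Gamma(s))=O((r-s)^3).$$
Letting $r\downarrow s$ gives $\det(\Gamma'(s),\Gamma''(s))=0$. Thus $\Gamma$ is straight, so $\gamma_\mu(t)=ta$. Finally, $\Gamma(s)\preceq\Gamma(r)$ gives $\mu\in N(\Gamma(s))$. ∎

We now extend this from short vectors to all of $\Omega$.

**Lemma 4.9.** *If some $N(z)$ is neither $\{0\}$ nor $\mathbb R^2$, then $K$ is nested.*

*Proof.* Take a unit vector $\mu$ on the boundary of $N(z)$. By convexity, there is a sign $\sigma$ such that $N(z)$ lies in the half-plane $P=\{\mu':\sigma\det(\mu,\mu')\ge0\}$. Put
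$$a=e(\mu),\qquad R=\{z+ta:t\ge0\},\qquad H=\{q:\sigma\det(a,q-z)\ge0\}.$$
Call $w\in R$ *good* if $\mu\in N(w)\subseteq P$. The point $z$ is good.

By Lemmas 4.2(a) and 4.8, $\det(\mu,\nu(v))$ has the sign of $\det(a,v)$ for $0<|v|<\delta$. Together with Lemma 4.5(a), this shows:
$$\text{if }w\text{ is good, }w\preceq q\text{ and }|q-w|<\delta,\text{ then }q\in H.\tag{5}$$

*Step 1: every point of $R$ is good.* Let $w$ be good and $w'=w+ta$ with $0<t<\delta/2$. Lemma 4.8 applies at $w$, so $w\preceq w'$ and $\mu\in N(w')$. For a unit vector $\mu'\in N(w')$, put $q=w'+\gamma_{\mu'}(\delta/2)$. Then $w\preceq w'\preceq q$, so $q\in H$ by Lemma 4.6 and (5). This means that $\mu'\in P$, so $w'$ is good.

By induction, all of $R$ is good. Repeated use of Lemma 4.6 also gives $w\preceq y$ whenever $w$ precedes $y$ on $R$.

*Step 2: $\nu(ta)=\mu$ whenever $t>0$ and $ta\in\Omega$.* Suppose that $\mu'=\nu(ta)\ne\mu$. Choose $y\in R$ with $|y-z|>\operatorname{diam}\Omega+1$, and put $w_0=y-ta$. Since $w_0\preceq y$, we have $\mu'\in P$. Also $\mu'\ne-\mu$, because $\mu\cdot a$ and $\mu'\cdot a$ are both positive. Thus $\sigma\det(\mu,\mu')>0$, and so $\sigma\det(a,e(\mu'))>0$.

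The $e$-path from $w_0$ to $y$ therefore enters the interior of $H$. Let $w_1$ be its first return to $\partial H$. The path stays in $y+\Omega$, so $w_1\in R$ and $|w_1-z|>1$. By Lemma 4.7, there is $q\in\operatorname{int}H$, as close to $w_1$ as we like, with $q\preceq w_1$.

Choose $y'\notin H$ sufficiently close to $w_1$. Lemma 4.5(c) gives a point $q'\in\operatorname{int}H$ near $q$ with $q'\preceq y'$. The short $e$-path from $q'$ to $y'$ meets $R$ at some point $w_2$, and $w_2\preceq y'$ by Lemma 4.4. This contradicts (5).

Step 2 and Lemma 4.3 show that $K$ is nested. ∎

**Lemma 4.10.** *If every $N(z)$ is $\{0\}$ or $\mathbb R^2$, then $f$ is a dictatorship.*

*Proof.* Let $W=\{z:N(z)=\mathbb R^2\}$. For distinct close points $z$ and $y$, Lemma 4.5 says that $z\preceq y$ exactly when $z\in W$.

Suppose $W$ is empty. For $x$ close to $y$, the point $f(x,y)\in A(y)$ is close to $y$, and so equals $y$. Hence $B(x)$ contains a disc of fixed radius around $x$. Repeated use of Lemma 4.6, with the agents exchanged, gives $B(x)=\mathbb R^2$. Agent 2 is a dictator.

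Suppose instead that $z\in W$, and let $y\ne z$ be close to $z$. The $e$-path from $z$ to $y$ lies in $A(y)$, so it provides points $w_k\in W$ tending to $y$. For $y'\ne y$ close to $y$, we have $w_k\preceq y'$. Since $A(y')$ is closed, $y\preceq y'$, and so $y\in W$. It follows that $W=\mathbb R^2$. Lemma 4.6 now gives $A(y)=\mathbb R^2$ for all $y$, and agent 1 is a dictator. ∎

### 4.3 Any number of agents

*Proof of Theorem 4.1.* Lemmas 4.9 and 4.10 settle the case $n=2$. Let $n\ge3$, and let $M$ be unanimous and truthful. The mechanism $M(x,x,x_3,\dots,x_n)$ for $n-1$ agents is unanimous, and it is truthful by Lemma 2.2. By induction it has a dictator.

Suppose the dictator is some $j\ge3$. If $M(x_1,\dots,x_n)=z$, truthfulness lets us replace $x_1$, and then $x_2$, by $z$ without changing the outcome. Hence $z=x_j$, and $j$ is a dictator of $M$.

Otherwise, every choice of $x_3,\dots,x_n$ induces a unanimous truthful mechanism for agents 1 and 2, which has a dictator. If this dictator is not always the same, then some agent $j\ge3$ can change it from 1 to 2 by reporting $x_j'$ instead of $x_j$. She gains by doing so when $x_2=x_j\ne x_1$, a contradiction.

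Thus $M$ is a dictatorship. A finite ratio implies unanimity, so Theorem 2.3 gives the ratio $n-1$. ∎

### 4.4 Which ovals are nested?

Being nested does not depend on scale, so we drop the area normalization here.

**Theorem 4.11.**

*(a) An oval symmetric about the origin is nested if and only if it is invariant under a linear reflection.*

*(b) For all sufficiently small $\varepsilon>0$, the oval with polar equation $r=1+\varepsilon(\cos4\theta+\sin8\theta)$ is not nested.*

*(c) Non-nested ovals are open and dense among ovals in the $C^\infty$ topology.*

*Proof.* (a) Central symmetry gives $I(-s)=-I(s)$. These intervals have equal length, so if they are nested they coincide. Then $K$ is invariant under $(\xi,s)\mapsto(-\xi,s)$. The converse is immediate.

(b) The oval is invariant under a quarter turn, so $\int_Kxx^{\mathsf T}dx$ is a scalar matrix. Every linear symmetry preserves this matrix and is therefore orthogonal. A reflection $\theta\mapsto\alpha-\theta$ would have to preserve both Fourier modes of $r$. Preserving $\cos4\theta$ requires $4\alpha\in2\pi\mathbb Z$, and then $\sin8\theta$ changes sign.

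(c) The condition of Lemma 4.3 passes to limits, since the directions $a$ form a compact set. This proves openness.

For density, fix distinct positive $t_1,t_2,t_3$ smaller than the minimum width of $K$. For unit $u$, let $\theta_j$ be the angle between $u$ and $D(t_ju)$. The three corresponding parallelograms have twelve distinct vertices.

Push the boundary outward by a smooth bump supported near one vertex of the $j$-th parallelogram. The chord of length $t_j$ at that vertex then moves, with nonzero velocity, along the tangent at its other endpoint. This tangent is not parallel to $D(t_ju)$, which is the direction of a chord at that endpoint. So $\theta_j$ changes at a nonzero rate, while the other two angles stay fixed.

By compactness, there are finitely many bumps, with coefficients $b\in\mathbb R^m$, such that $(b,u)\mapsto(\theta_1-\theta_3,\theta_2-\theta_3)$ is a submersion for all $u$ and all small $b$. Its zero set is a manifold of dimension $m-1$, so its projection to $\mathbb R^m$ has measure zero. By Lemma 4.3, every small $b$ outside this projection gives a non-nested oval. ∎

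## 5 Max Cost

We return to unit intervals on the line, where $c(v)=\min\{1,|v|\}$. Let $l$ and $r$ be the smallest and largest reports, $L=r-l$, and $m=(l+r)/2$. Then $\mathrm{MC}(z)=\min\{1,L/2+|z-m|\}$.

Our mechanism gradually withdraws probability from the midpoint and assigns it to positions that help nobody.

**Definition 5.1 (Fading-Midpoint).** Let $p(L)=\max\{0,\min\{1/2,\,3/2-L\}\}$. Output

- each of $l$ and $r$ with probability $1/4$;
- $m$ with probability $p(L)$;
- each of $l-2$ and $r+2$ with probability $1/4-p(L)/2$.

**Theorem 5.2.** *For unit intervals, Fading-Midpoint is truthful in expectation and has ratio at most $3/2$ for the max cost.*

*Proof.* For $L\le1$, the expected max cost is $3L/4$. For $1\le L\le3/2$, it is
$$1-p(L)(1-L/2)=3L/4-(L-1)^2/2.$$
In both cases the optimum is $L/2$. For $L\ge3/2$, the optimum is at least $3/4$. This proves the ratio.

For truthfulness, fix an agent at $x$ and let $\omega=1-c$ denote overlap. Suppose that after a misreport she overlaps the cover at $r+2$. Then $x>r+1$, so she overlaps no other possible cover, and her expected overlap is at most $1/4$. By telling the truth she would be the rightmost agent and get at least $1/4$. The position $l-2$ is symmetric. It therefore suffices to consider
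$$u(l,r)=\tfrac14\omega(x-l)+\tfrac14\omega(x-r)+p(L)\,\omega(x-m).$$
For fixed $l\le x$, we examine the derivative of this Lipschitz function in $r$, wherever it exists.

- Let $r>x$. If $x\le m$ or $p=0$, no term increases with $r$. Otherwise $r-x<1$, and $\partial_ru\le-1/4+p/2\le0$.
- Let $r<x$. If $x-m>1$, no term decreases with $r$. If $x-m<1$, then $\partial_ru=1/4+p/2+p'(L)\,\omega(x-m)$. Here $p'=0$ unless $1<L<3/2$. In that range, $p'=-1$ and $\omega(x-m)\le1-L/2=1/4+p/2$. Hence $\partial_ru\ge0$.

So $u$ does not decrease as $r$ moves towards $x$. Symmetrically, for fixed $r\ge x$, it does not decrease as $l$ moves towards $x$.

Let $a\le b$ be the extreme reports of the other agents, and assume by symmetry that $x\ge a$. Any report gives $l\le a$ and $r\ge b$, and
$$u(l,r)\le u(l,\max\{b,x\})\le u(a,\max\{b,x\}).$$
The last expression is her truthful expected overlap. ∎

**Theorem 5.3.** *For unit intervals and the max cost, every mechanism that is truthful in expectation has ratio at least $3/2$. Every universally truthful mechanism has ratio at least $2$.*

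*Proof.* Place two nonempty groups at $0$ and $\varepsilon$, for small $\varepsilon>0$. One of them, say the one at $\varepsilon$, has expected cost at least $\varepsilon/2$. Move it to $2\varepsilon$. By Lemma 2.2, the new outcome $z$ satisfies $\mathbb E\,c(z-\varepsilon)\ge\varepsilon/2$. The optimum is now $\varepsilon$, while $\mathrm{MC}(z)\ge\varepsilon+(1-\varepsilon)c(z-\varepsilon)$. Letting $\varepsilon\to0$ proves the first bound.

Next, take a universally truthful mechanism with finite ratio. Almost surely, its realization is unanimous at every rational point, and hence everywhere by Lemma 2.2. Let $f(x,y)$ be the realized outcome when agent 1 reports $x$ and all others report $y$. Define the closed option sets $A(y)$ and $B(x)$ as in Section 4.2.

If $b\in A(y)$ and $|b-y|<1$, then $A(y)$ contains the segment from $y$ to $b$. Otherwise, take $x$ in a gap, near the endpoint farther from $y$. The outcome is that endpoint, and the group at $y$ gains by reporting $x$. The same holds for $B(x)$.

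Say that a pair $x<y$ *splits* if $x<f(x,y)<y$. Suppose that $x<y<x'<y'$ lie in $[0,1/4]$, and that $(x,y)$ and $(x',y')$ both split, with outcomes $z$ and $z'$. By the previous paragraph, $A(y')$ misses $(y'-1,z')$, so $f(x,y')=z'$. Likewise, $B(x)$ misses $(z,x+1)$, so $f(x,y')=z$. This is a contradiction.

Among $k$ pairs spanning disjoint subintervals of $[0,1/4]$, some pair therefore splits with probability at most $1/k$. Whenever it does not split, the max cost is at least twice the optimum. The ratio is thus at least $2-1/k$ for every $k$. ∎

The second bound is attained by any order statistic [Deligkas et al., 2024].

## 6 Other Open Problems and Directions

**Shapes with corners.** Theorem 3.1 needs no smoothness, but our proof of Theorem 4.1 does. We do not know whether every non-nested convex polygon forces a dictatorship.

**Randomization in the plane.** For non-nested ovals, randomization lowers the social-cost ratio from $n-1$ to at most $2-2/n$. Section 5 suggests that truthfulness in expectation may allow a further improvement.

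**Higher dimensions.** Our proof uses planarity in (3) and in Lemmas 4.8 and 4.9. It remains open which convex bodies in $\mathbb R^d$ admit a deterministic truthful mechanism with constant ratio.

## References

- N. Aswal, S. Chatterji, A. Sen. Dictatorial domains. *Economic Theory*, 2003.
- G. Averkov, G. Bianchi. Confirmation of Matheron's conjecture on the covariogram of a planar convex body. *Journal of the European Mathematical Society*, 2009. arXiv:0711.0572.
- S. Barberà, B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 1990.
- K. Border, J. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 1983.
- A. Deligkas, A. Filos-Ratsikas, A. A. Voudouris. Truthful interval covering. *Autonomous Agents and Multi-Agent Systems*, 2024. arXiv:2309.05377.
- D. Fotakis, C. Tzamos. Strategyproof facility location for concave cost functions. *Algorithmica*, 2016.
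- A. Gershkov, B. Moldovanu, X. Shi. Monotonic norms and orthogonal issues in multidimensional voting. *Journal of Economic Theory*, 2020.
- J. Jia. Strategyproof aggregation in Euclidean spaces: rigidity and median optimality. arXiv:2609.19394, 2026.
- K. H. Kim, F. W. Roush. Nonmanipulability in two dimensions. *Mathematical Social Sciences*, 1984.
- H. Peters, H. van der Stel, T. Storcken. Range convexity, continuity, and strategy-proofness of voting schemes. *Zeitschrift für Operations Research*, 1993.
- A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 2013.
- R. M. Redheffer. The theorems of Bony and Brezis on flow-invariant sets. *American Mathematical Monthly*, 1972.
- A. A. Voudouris. Optimal rank lotteries for truthful unit-interval covering. arXiv:2608.24193, 2026.
- L. Zhou. Impossibility of strategy-proof mechanisms in economies with pure public goods. *Review of Economic Studies*, 1991.
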